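\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}{Question}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Deterministic $k$-Median with Distance Queries in $\ell_p$ Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{$k$-median} problem, we choose $k$ of $n$ given points so as to minimize the sum of the distances from the points to the chosen set. A randomized algorithm finds an $O(1)$-approximation with $\tilde O(nk)$ distance queries. Costa and Farokhnejad (2025) proved that a deterministic algorithm with this budget has ratio $\Omega(\log n/(\log k+\log\log n))$. Their hard instance is a graph metric built against the algorithm. \textbf{Does the separation survive when the distances come from a norm?}

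We show that it does. Suppose that the points lie in $\ell_p^D$, with $2\le D\le n$, and that the algorithm can query exact distances but cannot read coordinates. Then every deterministic algorithm with $\tilde O(nk)$ queries has ratio
\[
\Omega\!\left(1+\frac{\min\{p,\log D\}}{\log k+\log\log n}\right).
\]
For unweighted inputs, we prove that this bound is \textbf{tight for every $k$, every such $D$ and every $p\ge\log\log n$}. For smaller $p$ we obtain ratio $O(p)$, so the separation does not extend to any fixed finite $p$. Our upper bounds count queries only and place no limit on computation. The results also hold for $k$-means, with all ratios squared.
\end{abstract}

\section{Introduction}

Many clustering algorithms see their data only through a function that reports the distance between two items. The standard problem in this setting is \emph{metric $k$-median}. Given a metric space $(V,d)$ with $n$ points, we look for a set $S\subseteq V$ of at most $k$ centers that minimizes $\cost(S)=\sum_{x\in V}d(x,S)$. The \emph{query complexity} of an algorithm is the number of distances that it evaluates.

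\head{The State of the Art for $k$-Median.}
Mettu and Plaxton \cite{MP02} obtained a randomized $O(1)$-approximation in $\tilde O(nk)$ time, and this time bound is optimal up to logarithmic factors. Without randomness, Guha et al.~\cite{GMMO00} achieved a polylogarithmic ratio in the same time. Costa and Farokhnejad \cite{CF25} improved the ratio to $O(\log(n/k))$. They also showed that a deterministic algorithm with $nk\delta$ queries has ratio
\begin{equation}\label{eq:CF}
\Omega\!\left(\frac{\log n}{\log k+\log\delta+\log\log n}\right).
\end{equation}

\head{Geometric Inputs.}
The adversary behind \eqref{eq:CF} only has to respect the triangle inequality. Distances that come from a norm satisfy many more relations. In Euclidean space of dimension $D$, for instance, the distances to $D+1$ affinely independent points determine all the others. An algorithm might use such relations in place of random sampling.

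\begin{question}\label{q:main}
For which $p$ and $D$ does the lower bound for deterministic $k$-median hold on subsets of $\ell_p^D$, and how large is it there?
\end{question}

\subsection{Our Results}

Throughout, the input is an unweighted set of $n$ points in $\ell_p^D$, and it is accessed \emph{only} through exact distance queries. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$, $\log^4 n\le D\le n$ and $\delta\ge1$. Every deterministic $k$-median algorithm for $n$-point subsets of $\ell_p^D$ that makes at most $nk\delta$ distance queries has approximation ratio
\[
\Omega\!\left(\frac{\min\{p,\log D\}}{\log(2k\delta)}\right).
\]
\end{theorem}

The case $p=\infty$, $D=n$ gives \eqref{eq:CF} without its $\log\log n$ term. Much smaller parameters already give a separation. When $k$ and $\delta$ are polylogarithmic, a constant ratio is impossible once $p=\omega(\log\log n)$ and $D=\log^{\omega(1)}n$. When $k$ and $\delta$ are constant, the ratio is $\Omega(p)$ for every fixed $p$ and large $n$, even in dimension $\lceil\log^4 n\rceil$.

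Our second theorem limits any further improvement.

\begin{theorem}\label{thm:upper}
Let $1\le p\le\infty$, $D\ge2$ and $\delta\ge1$. Put $p'=p$ if $p\ge\log\log n$, and $p'=p\log\log n$ otherwise. There is a deterministic $k$-median algorithm for $n$-point subsets of $\ell_p^D$, with unrestricted computation, that makes $\tilde O(nk\delta)$ distance queries and has approximation ratio
\[
O\!\left(1+\frac{\min\{p',\log D\}}{\log(k\delta\log n)}\right).
\]
\end{theorem}

If $D<\log^4n$, this ratio is constant. Hence the two theorems give the following answer to Question~\ref{q:main}.

\begin{corollary}\label{cor:tight}
For $\log\log n\le p\le\infty$ and $2\le D\le n$, the best ratio of a deterministic $k$-median algorithm for $\ell_p^D$ with $\tilde O(nk)$ distance queries and unrestricted computation is
\[
\Theta\!\left(1+\frac{\min\{p,\log D\}}{\log k+\log\log n}\right).
\]
\end{corollary}

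For $p<\log\log n$, Theorem~\ref{thm:upper} gives ratio $O(p)$. In particular, no lower bound based on $\tilde O(nk)$ queries can rule out a constant ratio in $\ell_1$ or $\ell_2$. We do not determine the optimal ratio when $p$ is unbounded and $p=o(\log\log n)$. Our algorithms use exhaustive search, and we leave open whether their running time can match their query complexity.

\head{Our Results for $k$-Means.}
The $k$-means objective is $\sum_{x\in V}d(x,S)^2$, again with $S\subseteq V$.

\begin{theorem}\label{thm:means}
Theorems~\ref{thm:lower} and~\ref{thm:upper} and Corollary~\ref{cor:tight} hold for $k$-means, under the same assumptions, with each ratio replaced by its square.
\end{theorem}

\subsection{Related Work}

The closest work is \cite{CF25}, whose adversary adapts one of Bateni et al.~\cite{B+23}. Chang \cite{Cha16,Cha21} proved earlier bounds for $1$-median, including $\Omega(\log n)$ for $O(n)$ queries. All of these arguments push heavily queried points away from the rest, and so does ours. We are not aware of an earlier superconstant lower bound, at this query budget, for exact distances in $\ell_p^D$ with $\min\{p,\log D\}=o(\log n)$.

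Matou\v{s}ek \cite{Mat96,Mat97} showed that $\log D$ and $p$ govern the distortion needed to embed finite metrics in $\ell_\infty^D$ and $\ell_p$. An embedding with distortion changes the answers to the queries, so these theorems do not transfer \eqref{eq:CF}. We remove errors with a fixed point argument, an idea used to construct equilateral sets by Brass \cite{Bra99} and by Swanepoel and Villa \cite{SV08}.

Expanders were used to estimate average distances deterministically by Barhum, Goldreich and Shraibman \cite{BGS07} and by Mendel and Naor \cite{MN15}. Our Claim~\ref{cl:spread} is a variant of the Poincar\'e inequality for $\ell_p$ \cite{Mat97}, proved by interpolation as in \cite{Nao14}. We also use the hierarchy of \cite{GMMO00,CF25} and the successive covering scheme of \cite{MP02}. Other deterministic clustering algorithms read a description of the metric, such as coordinates \cite{CSS23} or a graph \cite{FNRS26}. Our lower bound does not apply to those models.

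\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} outlines the proofs. Sections~\ref{sec:cover} and~\ref{sec:alg} prove Theorem~\ref{thm:upper}, with one lemma deferred to the appendix. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and can be read on its own. Section~\ref{sec:means} treats $k$-means.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $n\ge16$ and $1\le k\le n$. The algorithm knows $n,k,p,D$ and a number $\Delta$ such that distances between distinct points lie in $[1,\Delta]$. As in \cite{CF25}, $\tilde O(\cdot)$ hides factors polylogarithmic in $n$ and $\Delta$. These factors do not depend on $p$ or $D$. Our hard instances have $\Delta=O(\log n)$ after scaling.

An \emph{instance} $(U,w)$ is a set $U\subseteq V$ with positive integer weights of total at most $n$. For $X\subseteq U$ we write $\cost(S,X)=\sum_{x\in X}w(x)d(x,S)$. The least value of $\cost(S,U)$ over sets $S\subseteq U$ of size at most $k$ is $\OPT(U)$, and $S^\star$ denotes a set that attains it.

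\head{Projections.}
Given nonempty sets $S$ and $R$, replace each point of $S$ by a nearest point of $R$, and call the result $S'$. The triangle inequality gives the standard bound
\begin{equation}\label{eq:proj}
d(x,S')\le d(x,R)+2d(x,S)\qquad\text{for all }x.
\end{equation}

\head{Reductions.}
A map $\sigma:U\to U$ is a \emph{$\beta$-reduction} if $\sum_x w(x)d(x,\sigma(x))\le\beta\cdot\OPT(U)$. Moving the weight of each $x$ to $\sigma(x)$ produces the \emph{reduced instance} on $\sigma(U)$.

\begin{lemma}[\cite{GMMO00}]\label{lem:reduce}
If $\sigma$ is a $\beta$-reduction, then an $\alpha$-approximation for the reduced instance is a $(\beta+2\alpha(1+\beta))$-approximation for $(U,w)$.
\end{lemma}
\begin{proof}
Moving the weights changes the cost of any set by at most $\beta\cdot\OPT(U)$. Projecting $S^\star$ onto $\sigma(U)$ shows, by \eqref{eq:proj}, that the reduced optimum is at most $2(1+\beta)\OPT(U)$.
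\end{proof}

Integrating over $t$ shows that $\sigma$ is a $c_1c_2$-reduction whenever
\begin{equation}\label{eq:tail}
w\{x:d(x,\sigma(x))>t\}\le c_1\cdot w\{x:d(x,S^\star)>t/c_2\}\qquad\text{for all }t>0.
\end{equation}

\section{Technical Overview}\label{sec:overview}

\subsection{The Barrier to a Geometric Lower Bound}

The adversary wants most points to stay within distance $O(1)$ of each other, while every heavily queried point ends at distance $\Omega(L)$ from most of them. It must answer queries about a point before it knows whether that point will be moved. When the point does move, all earlier answers must remain \emph{exactly} correct. For finite $p$, a change in any coordinate affects these distances.

\subsection{Idea I: Sparse Coordinates}

We keep a graph metric whose balls of radius $s<2L$ have $(2k\delta)^{O(s)}$ points. Each point $u$ owns one coordinate, which is a bump around $u$ whose radius grows as $u$ is queried. Every queried graph distance is at most the radius of one endpoint, so a single coordinate accounts for it. We give the bumps an exponential profile. A bump centered $s$ steps from a pair then contributes only an $e^{-ps/L}$ fraction to the $p$-th power of its distance. This decay beats the growth of the balls when $p\gg L\log(2k\delta)$. The vectors are also sparse, so we can hash them into few dimensions.

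\subsection{Idea II: Placing One Point at a Time}

The distances are now nearly correct. To make them exact, we fix the position of each point before it has been queried too often. If $x$ must be at a given distance from a fixed point $y$, we adjust the entry of $x$ in the coordinate owned by $y$. A fixed point theorem solves all of these equations together. Later queries between two fixed points are answered with their true distance, so they impose no new equations.

\subsection{Our Matching Algorithm}

We shrink the input by a factor of $b$ while losing $O(1+\log b/\log(k\delta\log n))$ in the ratio. This leaves $b$ queries for each remaining point. We then select centers by repeatedly halving a family of candidates and keeping the half with the smaller estimated mean cost. Errors accumulate over $O(\log n)$ halvings, so constant-factor estimates are not enough. We obtain accurate estimates with $b=(kD\log n)^{O(1)}$ by counting point configurations. For $p\ge\log\log n$ we obtain them with $b=(k2^p\log n)^{O(1)}$, by first certifying that the candidates in each half lie close together.

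\section{Deterministic Covering Routines}\label{sec:cover}

An instance $(X,w)$ is \emph{$\tau$-clustered} if at most $k$ disjoint subsets of diameter at most $\tau$, called \emph{clusters}, carry at least $9/10$ of its weight. A \emph{covering routine with overhead $b$} receives $(X,w)$ and $\tau>0$, makes at most $b|X|$ queries, and returns at most $20k$ points of $X$. If the instance is $\tau$-clustered, then at least half of its weight must lie within distance $300\tau$ of the returned set.

\begin{theorem}\label{thm:cover}
In $\ell_p^D$ there are deterministic covering routines with overhead
\begin{enumerate}
\item[(a)] $(kD\log n)^{O(1)}$, for every $p$;
\item[(b)] $k(\log n)^{O(p)}$, for $p<\infty$;
\item[(c)] $(k2^p\log n)^{O(1)}$, for $\log\log n\le p<\infty$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:cover}(a) and (b)}

Let $\epsilon=1/(1000\log n)$. A normed space is \emph{$s$-compressible} if, for each $m\le n$, there is a list $\mathcal F_m$ of at most $2^{sm}$ matrices in $[0,1]^{m\times m}$ with the following property. For any points $x_1,\dots,x_m$, the matrix $(\min\{\|x_i-x_j\|,1\})_{ij}$ is entrywise within $\epsilon$ of a member of $\mathcal F_m$.

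The space $\ell_p^D$ is $O(D\log n)$-compressible. To see this, join the pairs at distance less than $1$, and translate each connected component into the ball of radius $n$. Record for each point its component and a nearest point of a fixed $\epsilon/2$-net of that ball. There is such a net with at most $(1+4n/\epsilon)^D$ points. In Lemma~\ref{lem:smallp} we show that $\ell_p^D$ is also $(\log n)^{O(p)}$-compressible. Parts (a) and (b) therefore follow from the next lemma.

\begin{lemma}
For $s\ge1$, an $s$-compressible normed space has a covering routine with overhead $O(ks\log^3n)$.
\end{lemma}
\begin{proof}
Let $m=|X|$ and $\mu=w/w(X)$, and define
\[
\Phi(S)=\E_{x\sim\mu}\min\{d(x,S)/(10\tau),1\}.
\]
Assume that $X$ is $\tau$-clustered. It suffices to find $S$ with $\Phi(S)\le1/2$.

Take a prime $q\in[20n,40n]$ and a map $\xi:\mathbb F_q\to X$ under which each $x$ has at least $q\mu(x)/2$ preimages. Let $\mathcal S$ be the list of the $q^2$ sets $\{\xi(u+jv):1\le j\le20k\}$, for $u,v\in\mathbb F_q$. A random member of $\mathcal S$ consists of $20k$ pairwise independent samples. By Chebyshev's inequality, it misses a cluster $C$ with probability at most $1/(10k\mu(C))$. The missed clusters, the other clusters, and the points outside all clusters each contribute at most $1/10$ to the mean of $\Phi$. So this mean is at most $3/10$.

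Next we estimate the mean of $\Phi$ on a given sublist $\mathcal S'$. Draw $K=\lceil(sm+1)/\epsilon^2\rceil$ independent pairs $(x,S)$, with $x\sim\mu$ and $S$ uniform in $\mathcal S'$. By Hoeffding's inequality and a union bound, some outcome estimates $\E\min_{y\in S}F(x,y)$ within $\epsilon$ for all $F\in\mathcal F_m$ at once. Finding such an outcome takes no queries. Evaluating it on the true distances takes at most $20kK$ queries and gives the mean of $\Phi$ on $\mathcal S'$ within $3\epsilon$.

Starting from $\mathcal S$, repeatedly halve the list and keep the half with the smaller estimate. Each step raises the true mean by at most $6\epsilon$. After at most $2\log n+12$ steps one set remains, and it has $\Phi(S)\le4/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}(c)}

Let $N$ be the power of two in $[20|X|,40|X|)$. Replace $X$ by a list of $N$ copies of its points, where the number of copies of $x$ is $Nw(x)/w(X)$ rounded up or down. This changes the share of any subset of $X$ by at most $1/20$. The dyadic intervals of the list are called \emph{blocks}. They form $h=1+\log N\le3\log n$ partitions. Put
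\[
\beta=\frac1{30kh},\qquad\lambda=12^{-p}\beta.
\]
For a finite set $Z$, let $J_Z$ be the $Z\times Z$ matrix whose entries are all $1/|Z|$. A power of a constant-degree expander \cite{HLW06} gives a symmetric stochastic matrix $H_Z$ with $\|H_Z-J_Z\|_{2\to2}\le\lambda$ and $\lambda^{-O(1)}$ nonzero entries in each row.

\head{Finding Tight Sets.}
For every block $Z$ we query all pairs in the support of $H_Z$. A set $Y$ of copies is \emph{tight} if, for every block $Z$ and every $x\in Y\cap Z$,
\begin{enumerate}
\item[(i)] $\sum_{y\in Y\cap Z}H_Z(x,y)\ge\beta$, and
\item[(ii)] $d(x,y)\le\tau$ for every $y\in Y\cap Z$ with $H_Z(x,y)>0$.
\end{enumerate}
The answers determine which sets are tight. We select at most $k$ disjoint nonempty tight sets of maximum total size.

\begin{claim}\label{cl:large}
If $X$ is $\tau$-clustered, the selected sets contain at least $3N/4$ copies.
\end{claim}
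\begin{proof}
The clusters contain at least $0.85N$ copies, and each satisfies (ii). Fix a cluster and delete copies that violate (i), one at a time, until it is tight. Let $R$ be the set of copies deleted on account of a block $Z$. Charging each pair in $R$ to the member deleted first gives
\[
|R|^2/|Z|-\lambda|R|\le\mathbf 1_R^{\top}H_Z\mathbf 1_R\le2\beta|R|.
\]
Hence $|R|\le3\beta|Z|$, and the cluster loses at most $3\beta hN=N/(10k)$ copies.
\end{proof}

\begin{claim}\label{cl:spread}
Let $Y$ be tight, let $Z$ be a block, and suppose that $A=Y\cap Z$ is nonempty. If $\bar a$ is the mean of $A$, then $\E_{a\in A}\|a-\bar a\|_p^p\le(2\tau)^p$.
\end{claim}
\begin{proof}
Restrict $H_Z$ to $A\times A$ and normalize its rows to obtain a stochastic matrix $T$. A function $f$ of mean zero on $A$ extends by zero to a function of mean zero on $Z$. Thus (i) gives $\|Tf\|_2\le(\lambda/\beta)\|f\|_2$. It follows that $T-J_A=T(I-J_A)$ has norm at most $2^{-p}$ on $\ell_2$. Its norm on $\ell_\infty$ is at most $2$. By the Riesz--Thorin theorem, its norm on $\ell_p$ is at most $(2^{-p})^{2/p}2^{1-2/p}\le1/2$.

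So $\|f\|_p\le2\|f-Tf\|_p$ whenever $f$ has mean zero. Apply this to each coordinate of $a\mapsto a-\bar a$ and sum the $p$-th powers. The claim follows, since (ii) gives $\|a-\sum_yT(a,y)y\|_p\le\tau$ for every $a\in A$.
\end{proof}

\head{Finding a Center in a Tight Set.}
Fix a selected set $Y$, and let $\bar y$ be its mean. For nonempty $A\subseteq Y$, let $\Gamma(A)$ be the mean of $\|a-y\|_p^p$ over $A\times Y$.

\begin{claim}\label{cl:estimate}
For $A$ as in Claim~\ref{cl:spread}, $|Y|\lambda^{-O(1)}$ queries suffice to compute a number $\widehat\Gamma(A)$ with
\[
|\widehat\Gamma(A)-\Gamma(A)|\le\beta\,\Gamma(A)+4(6\tau)^p.
\]
\end{claim}
\begin{proof}
The uniform distributions on $A$ and $Y$ have a coupling supported on at most $2|Y|$ pairs. Draw $(a,y')$ from it, and then draw $y$ from row $y'$ of $H_Y$. The law $\pi$ of $(a,y)$ has uniform marginals and is supported on $|Y|\lambda^{-O(1)}$ pairs. By the spectral bound, it differs from the uniform law $\pi_0$ on $A\times Y$ by at most $\lambda$ on each rectangle. We set $\widehat\Gamma(A)=\E_\pi\|a-y\|_p^p$.

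Fix a coordinate $i$, and write $u=\bar a_i-\bar y_i$, $s=a_i-\bar a_i$ and $t=y_i-\bar y_i$. Let $s'$ and $t'$ be the nearest points of $[-|u|,|u|]$ to $s$ and $t$. Put $\psi(s,t)=|u+s-t|^p$. If $(s',t')\ne(s,t)$, then $\max\{|s|,|t|\}>|u|$. Therefore in all cases
\[
|\psi(s,t)-\psi(s',t')|\le3^p(|s|^p+|t|^p).
\]
Up to terms that depend on only one variable, $\psi(s',t')$ is the integral of the mixed second derivative of $\psi$ over $[-|u|,s']\times[-|u|,t']$. This derivative has absolute value at most $p^2(3|u|)^{p-2}$. The event that a given point lies in the domain of integration is a rectangle of $A\times Y$. Since $\pi$ and $\pi_0$ have equal marginals,
\[
|\E_\pi\psi(s',t')-\E_{\pi_0}\psi(s',t')|\le\lambda\cdot4u^2\cdot p^2(3|u|)^{p-2}\le\beta|u|^p.
\]
Sum over $i$, and apply Claim~\ref{cl:spread} to both $A$ and $Y$. The total error is at most $\beta\|\bar a-\bar y\|_p^p+4(6\tau)^p$. Jensen's inequality gives $\|\bar a-\bar y\|_p^p\le\Gamma(A)$.
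\end{proof}

We now descend from the whole list to a single copy $c$. At each step we move to the child block $Z$ that minimizes $\widehat\Gamma(Y\cap Z)$, among those that meet $Y$. The value of $\Gamma$ at a block is a weighted average of its values at these children. So, by Claim~\ref{cl:estimate}, one step turns a value $\Gamma$ into at most $\frac{1+\beta}{1-\beta}(\Gamma+8(6\tau)^p)$. Initially $\Gamma(Y)\le(4\tau)^p$, by Claim~\ref{cl:spread}. Since $(\frac{1+\beta}{1-\beta})^h\le2$, we end with
\[
\Gamma(\{c\})\le18h(6\tau)^p.
\]
By Markov's inequality, at least $9/10$ of $Y$ lies within distance $6\tau(180h)^{1/p}$ of $c$. This is at most $300\tau$, because $p\ge\log\log n\ge2$.

The routine returns one such center for each selected set. If $X$ is $\tau$-clustered, then by Claim~\ref{cl:large} they cover a share of at least $0.9\cdot0.75-0.05>1/2$ of the weight. The number of queries is $Nh\lambda^{-O(1)}$. This proves part (c).

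\section{Our Deterministic $k$-Median Algorithm}\label{sec:alg}

Theorem~\ref{thm:upper} follows from Theorem~\ref{thm:cover} and the next theorem.

\begin{theorem}\label{thm:alg}
Given a covering routine with overhead $b\ge2$ and a parameter $\delta\ge1$, we can deterministically find an $O(1+\log b/\log(k\delta\log n))$-approximation for $k$-median with $\tilde O(nk\delta)$ queries.
\end{theorem}

\subsection{Our Algorithm}

Let $a=\lceil k\delta\log n\rceil$ and $\ell=\lceil\log_a\min\{b,n\}\rceil$. We apply three reductions in turn.

\head{Phase I:}
Apply the following lemma, and call the reduced instance $U_1$. We prove the lemma in Section~\ref{sec:first}.

\begin{lemma}\label{lem:first}
With $\tilde O(nk)$ queries we can find a map $\sigma:V\to V$ that satisfies \eqref{eq:tail} with $(c_1,c_2)=(2,8)$ and has $|\sigma(V)|=\tilde O(n/k+k)$.
\end{lemma}

\head{Phase II:}
Run $\ell$ levels of the hierarchy of \cite{CF25}, with arity $a$. That is, split $U_1$ into $\lceil|U_1|/k\rceil$ parts of size at most $k$, and set $S_X=X$ for each part $X$. At each level, merge the parts in groups of $a$, allowing one smaller group. For a merged part $X$, let $R_X$ be the union of the solutions of its children. Query $X\times R_X$, and let $S_X$ minimize $\cost(S,X)$ over sets $S\subseteq R_X$ of size at most $k$. After the last level, move each point to a nearest center of its own part. This gives $U_2$.

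\head{Phase III:}
If $|U_2|\le2k$, let $U_3=U_2$. Otherwise start with $X=U_2$, and repeat the following until $X$ is empty. Run the covering routine with $\tau=2^j/600$ for $j=0,1,\dots$, until it returns a set $S$ such that at least half of the weight of $X$ lies within $300\tau$ of $S$. We check this by querying $X\times S$. Move the covered points to their nearest centers in $S$ and remove them from $X$. This gives $U_3$.

\head{Output:}
Query all pairs of $U_3$ and return an optimal solution for it.

\subsection{Analysis}

\subsubsection*{Approximation Ratio}
Phase I is a $16$-reduction. In Phase II, \eqref{eq:proj} gives $\cost(S_X,X)\le\cost(R_X,X)+2\cost(S^\star,X)$. Each level thus adds at most $2\OPT(U_1)$ to $\sum_X\cost(S_X,X)$, and the phase is a $2\ell$-reduction.

For Phase III, fix $t>0$ and consider the first iteration, if any, that moves a point by more than $t$. All points that move this far belong to its set $X$. Its scale satisfies $300\tau>t$ and $300\tau\ge1$, so the scale $\tau/2$ was tried and failed. Hence $X$ is not $(\tau/2)$-clustered, and more than a tenth of its weight is farther than $\tau/4$ from $S^\star$. This proves \eqref{eq:tail} with $(c_1,c_2)=(10,1200)$. By Lemma~\ref{lem:reduce}, the output is an $O(\ell)$-approximation.

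\subsubsection*{Query Complexity}
Each of the $O(\log n)$ levels of Phase II makes at most $|U_1|\min\{ak,|U_1|\}$ queries. This is $\tilde O(na)$ if $k^2\le n$, and $\tilde O(k^2)$ otherwise. We have $|U_2|\le n/a^\ell+k$. So if $|U_2|>2k$, then $|U_2|\le2n/b$, and a call to the covering routine makes at most $2n$ queries. Phase III has at most $1+\log n$ iterations. Each stops by the time $\tau\ge\Delta$, and each check takes $O(nk)$ queries. Finally, $|U_3|=O(k\log n)$. The total is $\tilde O(nk\delta)$, which proves Theorem~\ref{thm:alg}.

\subsection{Proof of Lemma~\ref{lem:first}}\label{sec:first}

Fix $\tau>0$. Call two points \emph{close} if their distance is at most $\tau$, and call a set \emph{separated} if no two of its points are close. We process a balanced binary tree on $V$ from the leaves up. Each node keeps a subset of its points that contains no separated set of size $2k$, and in which we know exactly which pairs are close. A leaf keeps its point. We merge the sets $Y_1,Y_2$ of two siblings as follows.
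\begin{enumerate}
\item Take a maximal separated set $I\subseteq Y_1$, and query $I\times Y_2$.
\item While some $c\in I$ is within $2\tau$ of at least $k$ points of $Y_2$, assign these points to $c$ and remove them from $Y_2$.
\item For each $x\in Y_1$, pick $c\in I$ with $d(x,c)\le\tau$. Query $x$ against the fewer than $k$ points of $Y_2$ within $2\tau$ of $c$. This reveals all close pairs in $Y_1\cup Y_2$.
\item While $Y_1\cup Y_2$ contains a separated set of size $2k$, discard that set. Keep the rest.
\end{enumerate}
At the root, take a maximal separated subset of the kept points, and assign each kept point to a member within distance $\tau$.

The procedure makes $O(nk\log n)$ queries and uses at most $n/k+2k$ centers. A separated set contains at most $k$ points within $\tau/2$ of $S^\star$. Hence at most $2|\{x:d(x,S^\star)>\tau/2\}|$ points are discarded, and every other point is assigned within distance $2\tau$.

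Run the procedure for $\tau=1/4,1/2,1,\dots$ until $\tau\ge\Delta$, when nothing is discarded. Let $\sigma(x)$ be the center of $x$ at the smallest scale at which it is assigned. Given $t\ge1/2$, the largest scale with $2\tau\le t$ proves \eqref{eq:tail}. The case $t<1/2$ follows from the case $t=1/2$, since nonzero distances are at least $1$. \qed

\section{Our Lower Bound for Deterministic $k$-Median}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}.

\subsection{The Proof Strategy}

We run the algorithm on $n$ labels $V$ and answer its queries adaptively. In the process we construct a map $P:V\to\ell_p^D$ that agrees with every answer. The algorithm is deterministic, so it behaves in the same way on the fixed input $P(V)$.\footnote{The construction of $P$ can be completed after any number of queries. Hence an algorithm that keeps to its budget on subsets of $\ell_p^D$ also keeps to it against the adversary.} Set
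\[
M=\lceil16k\delta\rceil,\qquad B=4M,\qquad L=\left\lfloor\frac{\min\{p,\log D\}}{40\log B}\right\rfloor,\qquad\Lambda=B^{2L}.
\]
We show that the ratio is $\Omega(L)$. Since every ratio is at least $1$, we may assume that $L\ge1$. Then
\begin{equation}\label{eq:params}
B\ge64,\qquad p\ge40L\log B,\qquad B^{40L}\le D\le n.
\end{equation}
For $p=\infty$ we read $1/p$ as $0$. Define the nondecreasing function
\[
\phi(t)=L\bigl(1-e^{-\min\{t,L\}/L}\bigr),\qquad 0\le t\le\infty.
\]
For all $s,t\ge0$ it satisfies
\begin{equation}\label{eq:phi}
\tfrac12\min\{t,L\}\le\phi(t)\le\min\{t,L\},\qquad\phi(s+t)-\phi(s)\le e^{-s/L}\phi(t).
\end{equation}

\subsection{The Adversary}

\head{The Graph.}
The adversary keeps a weighted graph on $V$, initially without edges. Its shortest path distance is $\rho$, which is infinite between different components. Let $\deg(x)$ be the number of queries so far that involve $x$.

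Let $C_s\le4^s$ be the Catalan numbers, defined by $C_0=1$ and $C_s=\sum_{j=1}^sC_{j-1}C_{s-j}$. Put
\[
N_s=M^sC_s\le B^s,\qquad T_j=MN_{j-1}\le B^j.
\]
Let $g(x)$ be the least $j\in\{1,\dots,2L-1\}$ with $\deg(x)<T_j$, or $2L$ if there is none. The \emph{radius} of $x$ is
\[
r(x)=\max_{y\in V}\,\bigl(g(y)-\rho(x,y)\bigr).
\]
It is an integer between $g(x)$ and $2L$, and it never decreases. At all times,
\begin{equation}\label{eq:lip}
r(x)\le r(y)+\rho(x,y)\qquad\text{for all }x,y.
\end{equation}

\head{Handling a Query.}
A point $x$ is \emph{placed} once $P(x)$ has been fixed. On a query about distinct points $x,y$, the adversary does the following.
\begin{enumerate}
\item Let $t=\max\{r(x),r(y)\}$. If $\rho(x,y)>t$, add an edge $xy$ of weight $t$.
\item If both points are placed, answer $\|P(x)-P(y)\|_p$. Otherwise answer $\phi(\rho(x,y))$.
\item Update the degrees and radii. Place all unplaced points of radius $2L$, one at a time.
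\end{enumerate}
When the algorithm outputs $S$, the adversary also processes a query between each center and each other point. It then places the remaining points in order of nonincreasing radius.

\head{The Base Vectors.}
For each point $x$, define $f(x)\in\R^V$ by
\[
f_u(x)=\max\{0,\ \phi(r(u))-\phi(\rho(u,x))\},\qquad u\in V.
\]

\head{The Hash Map.}
Choose a prime $q$ between $20\Lambda^4\log n$ and $40\Lambda^4\log n$. By \eqref{eq:params} and $D\ge\log^4n$, we have $q^2\le B^{18L}\log^2n\le D$. Give the points $u\in V$ distinct polynomials $c_u$ over $\mathbb F_q$ of degree at most $\log n$. Define the continuous map $\Psi:\R^V\to\R^{q\times q}\subseteq\R^D$ by
\[
\Psi(z)_{i,j}=\max_{u:\,c_u(i)=j}z_u^+\ -\max_{u:\,c_u(i)=j}z_u^-.
\]
Here $z_u^\pm=\max\{0,\pm z_u\}$, and an empty maximum is $0$.

\head{Placing a Point.}
To place $x$, let $A(x)$ be the set of already placed points that have been queried together with $x$. Call $\eta\in\R^V$ \emph{admissible} for $x$ if it is supported on $A(x)$ and
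\[
0\le\eta_y\le\tfrac2p\,\phi(\rho(x,y))\qquad\text{for all }y\in A(x).
\]
The adversary takes the vector $\eta(x)$ provided by the next lemma, and sets
\[
z(x)=f(x)-\eta(x),\qquad P(x)=(4q)^{-1/p}\,\Psi(z(x)).
\]

\begin{lemma}[Exact Placement]\label{lem:place}
There is an admissible $\eta(x)$ for which $\|P(x)-P(y)\|_p=\phi(\rho(x,y))$ for every $y\in A(x)$.
\end{lemma}

We prove this in Section~\ref{sec:place}, using Claims~\ref{cl:stable} to~\ref{cl:hash} below. Those claims hold for any admissible choices.

\subsection{Analysis}

\begin{claim}\label{cl:stable}
After $x,y$ are queried, $\rho(x,y)$ stays fixed and is at most $\max\{r(x),r(y)\}$. After $x$ is placed, $f(x)$ stays fixed.
\end{claim}
\begin{proof}
A new edge has weight at least the radius of either endpoint. So, by \eqref{eq:lip}, every path that starts at $x$ and uses the new edge has length at least $r(x)$. It follows that once $r(x)\ge j$, the function $\min\{\rho(x,\cdot),j\}$ never changes. Step 1 ensures that $\rho(x,y)\le\max\{r(x),r(y)\}$, and $\rho$ never increases. This proves the first statement.

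Suppose that $x$ is placed with radius $2L$. Then $\min\{\rho(x,\cdot),L\}$ is fixed. If $\rho(u,x)\ge L$, then $f_u(x)=0$. Otherwise $r(u)>L$ by \eqref{eq:lip}, so $f_u(x)=\phi(L)-\phi(\rho(u,x))$ from then on. All other points are placed after the last query.
\end{proof}

\begin{claim}\label{cl:growth}
For each $x$ and each integer $0\le s<2L$, at most $N_s$ points $u$ have $\rho(x,u)=s$.
\end{claim}
\begin{proof}
An edge of weight $j<2L$ is added at a point $y$ only when $g(y)\le j$, and hence only when $\deg(y)<T_j$. So each point has at most $T_j$ edges of weight $j$. We use induction on $s$ to bound the number of walks of weight $s$ from any point. For $s=0$ there is one. For $s\ge1$, splitting off the first edge gives at most
\[
\sum_{j=1}^sT_jN_{s-j}=M^s\sum_{j=1}^sC_{j-1}C_{s-j}=N_s.\qedhere
\]
\end{proof}

A point is placed no later than when its degree reaches $T_{2L-1}$, so $|A(x)|\le B^{2L-1}$. By Claim~\ref{cl:growth}, $f(x)$ has at most $B^L$ nonzero entries. Hence $z(x)$ is \emph{tame}: it has at most $\Lambda$ nonzero entries, and all entries are at least $-2L/p$. Also, $y\notin A(y)$, so for distinct placed points $x,y$,
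\begin{equation}\label{eq:own}
z_y(y)-z_y(x)=\phi(\min\{r(y),\rho(x,y)\})+\eta_y(x)\ge\tfrac12.
\end{equation}

\begin{claim}\label{cl:hash}
Let $z,z'$ be tame, with $\|z-z'\|_p\ge1/2$. If $p<\infty$, then
\[
0.9\,\|z-z'\|_p^p\le\tfrac1q\|\Psi(z)-\Psi(z')\|_p^p\le1.1\,\|z-z'\|_p^p.
\]
If $p=\infty$, then $\|\Psi(z)-\Psi(z')\|_\infty=\|z-z'\|_\infty$.
\end{claim}
\begin{proof}
Call a row $i$ \emph{good} if $u\mapsto c_u(i)$ is injective on the union of the two supports. Two of our polynomials agree on at most $\log n$ inputs. So the fraction of rows that are not good is at most $2\Lambda^2\log n/q\le1/(10\Lambda^2)$.

A good row of $\Psi(z)-\Psi(z')$ has norm exactly $\|z-z'\|_p$. Every row has at most $2\Lambda$ nonzero entries, each of absolute value at most
\[
\|z-z'\|_\infty+2L/p\le(1+4L/p)\|z-z'\|_p.
\]
This settles $p=\infty$. For finite $p$, the $p$-th power of the norm of any row is at most $2\Lambda e^{4L}\|z-z'\|_p^p\le\Lambda^2\|z-z'\|_p^p$. Averaging over the rows proves the claim.
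\end{proof}

\head{Consistency.}
Let $d(x,y)=\|P(x)-P(y)\|_p$. A query between two placed points was answered with $d(x,y)$. For any other query, let $x$ be the endpoint that was placed later. Then $y\in A(x)$, and the answer equals $d(x,y)$ by Claim~\ref{cl:stable} and Lemma~\ref{lem:place}. Moreover, Claim~\ref{cl:hash} and \eqref{eq:own} give
\begin{equation}\label{eq:compare}
\tfrac14\le\tfrac12\|z(x)-z(y)\|_p\le d(x,y)\le\|z(x)-z(y)\|_p\qquad\text{for all }x\ne y.
\end{equation}
It remains to compare the cost of $S$ with the optimum. From now on, all quantities have their final values.

\begin{lemma}\label{lem:algcost}
At least $n/2$ points are at distance at least $L/4$ from $S$.
\end{lemma}
\begin{proof}
Each $y\in S$ has degree at least $n-1\ge T_{2L-1}$, so $r(y)=2L$. If $\rho(x,y)\ge L$, then \eqref{eq:own} and \eqref{eq:compare} give $d(x,y)\ge\phi(L)/2\ge L/4$. By Claim~\ref{cl:growth}, at most $kB^L\le n/2$ points have $\rho(x,S)<L$.
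\end{proof}

\begin{claim}\label{cl:radii}
We have $\sum_{x\in V}(r(x)-1)^2\le n/2$.
\end{claim}
\begin{proof}
By definition, $(r(x)-1)^2\le\sum_y\max\{0,g(y)-1-\rho(x,y)\}^2$. Consider a point $y$ with $g(y)=j+1\ge2$. It has $\deg(y)\ge T_j=MN_{j-1}$. By Claim~\ref{cl:growth}, its total contribution over all $x$ is at most
\[
\sum_{s=0}^{j-1}(j-s)^2N_s\le N_{j-1}\sum_{i\ge0}(i+1)^2M^{-i}\le2N_{j-1}\le\frac{2\deg(y)}M.
\]
There are at most $nk\delta+nk$ queries, so the degrees sum to at most $4nk\delta\le nM/4$.
\end{proof}

\begin{lemma}\label{lem:optcost}
There is a point $x_0\in V$ such that $d(x,x_0)\le6r(x)$ for every $x\in V$.
\end{lemma}
\begin{proof}
By \eqref{eq:lip} and \eqref{eq:phi}, $f_u(x)\le e^{-\rho(u,x)/L}r(x)$. Claim~\ref{cl:growth} and \eqref{eq:params} then give $\|f(x)\|_p\le2r(x)$; for finite $p$ we use $\sum_{s\ge0}B^se^{-ps/L}\le2$. Also $\|\eta(x)\|_p\le\Lambda^{1/p}\cdot2L/p\le1$. Thus $\|z(x)\|_p\le3r(x)$. By Claim~\ref{cl:radii}, some point $x_0$ has radius $1$. Now apply \eqref{eq:compare}.
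\end{proof}

The radii are integers, so Claim~\ref{cl:radii} gives $\sum_xr(x)\le3n/2$. Hence $\OPT(V)\le9n$, while $\cost(S)\ge nL/8$. The ratio is at least $L/72$, which proves Theorem~\ref{thm:lower}. All distances between distinct points lie in $[1/4,24L]$, so the aspect ratio is $O(\log n)$.

\subsection{Proof of Lemma~\ref{lem:place} (Exact Placement)}\label{sec:place}

Consider the moment at which $x$ is placed. We may assume that $A(x)$ is nonempty. Fix $y\in A(x)$, and write $t=\rho(x,y)$ and $\theta=\phi(t)\ge1/2$. The order of placement ensures that $r(y)\ge r(x)$, so $t\le r(y)$ by Claim~\ref{cl:stable}. By the same claim, $z(y)=f(y)-\eta(y)$ still holds, and $\eta(y)$ still satisfies its bounds with the current $\rho$.

For $u\in V$, let $s(u)=\min\{\rho(u,x),\rho(u,y)\}$. By \eqref{eq:phi},
\begin{equation}\label{eq:decay}
|f_u(x)-f_u(y)|\le e^{-s(u)/L}\,\theta.
\end{equation}
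If $p=\infty$, all admissible vectors are zero. Then \eqref{eq:own} and \eqref{eq:decay} give $\|z(x)-z(y)\|_\infty=\theta$, and Claim~\ref{cl:hash} finishes the proof. So assume that $p<\infty$.

\begin{claim}\label{cl:dominant}
For every admissible $\eta$, the vector $z=f(x)-\eta$ satisfies
\[
(\theta+\eta_y)^p\le\|z-z(y)\|_p^p\le(\theta+\eta_y)^p+2\theta^p.
\]
\end{claim}
\begin{proof}
Since $t\le r(y)$, coordinate $y$ contributes exactly $(\theta+\eta_y)^p$. Coordinate $x$ is perturbed in neither vector, because $x$ belongs to neither $A(x)$ nor $A(y)$. By \eqref{eq:decay}, it contributes at most $\theta^p$.

Next take a coordinate $u$ with $1\le s=s(u)<L$. Both $\eta_u$ and $\eta_u(y)$ lie between $0$ and $\frac2p\phi(s+t)$, and $\phi(s+t)\le s+\theta\le3s\theta$. Therefore
\[
|z_u-z_u(y)|\le\bigl(e^{-s/L}+6s/p\bigr)\theta\le e^{-s/L}(1+17s/p)\,\theta.
\]
There are at most $2B^s$ such coordinates for each $s$. By \eqref{eq:params}, together they contribute at most
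\[
2\theta^p\sum_{s\ge1}\bigl(Be^{17-p/L}\bigr)^s\le\theta^p/2.
\]

Finally, if $s(u)\ge L$, both base vectors vanish at $u$. At most $2\Lambda$ of these coordinates are perturbed, and in each the two vectors differ by at most $2L/p\le\theta/4$. They contribute at most $2\Lambda4^{-p}\theta^p\le\theta^p/2$.
\end{proof}

The admissible vectors form a box with one side for each $y\in A(x)$. On this box, define the continuous functions
\[
F_y(\eta)=\tfrac1q\bigl\|\Psi(f(x)-\eta)-\Psi(z(y))\bigr\|_p^p-4\phi(\rho(x,y))^p,\qquad y\in A(x).
\]
We apply Claims~\ref{cl:hash} and~\ref{cl:dominant}. On the face $\eta_y=0$ we get $F_y\le(1.1\cdot3-4)\theta^p<0$. On the opposite face $\eta_y=2\theta/p$ we get $F_y\ge(0.9(1+2/p)^p-4)\theta^p>0$, since $(1+2/p)^p\ge5$ for $p\ge4$.

The Poincar\'e--Miranda theorem \cite{Kul97} states that continuous functions on a box have a common zero if, for each coordinate, the corresponding function is nonpositive on the lower face and nonnegative on the upper face. We take $\eta(x)$ to be such a zero. \qed

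\section{Our Results for Deterministic $k$-Means}\label{sec:means}

We prove Theorem~\ref{thm:means}.

\subsection{Our Algorithm for $k$-Means}

Run the algorithm of Section~\ref{sec:alg}, minimizing the $k$-means objective in Phase II and in the output step. Measure solutions by $(\sum_xw(x)d(x,S)^2)^{1/2}$, and reductions by $(\sum_xw(x)d(x,\sigma(x))^2)^{1/2}$. The proof of Lemma~\ref{lem:reduce} holds for this measure by Minkowski's inequality.

Integrating \eqref{eq:tail} against $2t\,dt$ shows that it gives a $\sqrt{c_1}\,c_2$-reduction. So Phases I and III are still $O(1)$-reductions. In Phase II, each $S_X$ is at least as good as the projection of $S^\star$ onto $R_X$. By \eqref{eq:proj} and Minkowski's inequality over all of $U_1$, each level increases the measure of the current assignment by at most twice the optimum. Thus the output has ratio $O(\ell)$ in this measure, and ratio $O(\ell^2)$ for $k$-means.

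\subsection{Our Lower Bound for $k$-Means}

We use the same adversary. By Lemma~\ref{lem:algcost}, the output costs at least $nL^2/32$. Every integer $r\ge1$ satisfies $r^2\le1+3(r-1)^2$. So Claim~\ref{cl:radii} and Lemma~\ref{lem:optcost} bound the optimum by $36\sum_xr(x)^2\le90n$. The ratio is $\Omega(L^2)$. \qed

\appendix

\section{Compressing Distances in $\ell_p$ (for Theorem~\ref{thm:cover}(b))}

The proof combines ball growing \cite{AP90} with the max-stability embedding of Andoni \cite{And17}. Recall that $\epsilon=1/(1000\log n)$.

\begin{lemma}\label{lem:smallp}
For $1\le p<\infty$ and every $D$, the space $\ell_p^D$ is $(\log n)^{O(p)}$-compressible.
\end{lemma}
\begin{proof}
Given $m\le n$ points, we encode their distances, truncated at $1$, within $\epsilon$ using $m(\log n)^{O(p)}$ bits.

We first form groups. Pick a remaining point, and let $K_j$ be the set of remaining points within distance $j$ of it. Some integer $0\le j\le\log n$ has $|K_{j+1}|\le2|K_j|$. Make $K_{j+1}$ a group, delete $K_j$, and repeat. The groups have total size at most $2m$, and every pair at distance at most $1$ shares a group. We list the groups with $O(m\log n)$ bits, and decode a pair that shares no group as $1$.

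Translate a group $Y$ so that its points have norm at most $R=1+\log n$. Take independent exponential variables $E_{ij}$ of mean $1$, for $i\le D$ and $j\le J$. Define $x^{(j)}_i=x_i/E_{ij}^{1/p}$. For every vector $v$ and $t>0$,
\[
\Pr\bigl[\|v^{(j)}\|_\infty\le t\bigr]=\exp\bigl(-\|v\|_p^p/t^p\bigr).
\]
For a suitable odd $J=O(\epsilon^{-2}\log n)$, each of the following holds with probability at least $9/10$.
\begin{enumerate}
\item For all $x,y\in Y$, the median over $j$ of $(\ln2)^{1/p}\|x^{(j)}-y^{(j)}\|_\infty$ lies in $(1\pm\epsilon/2)\|x-y\|_p$. This follows from Hoeffding's inequality.
\item For all $x\in Y$ and all $j$, we have $\|x^{(j)}\|_\infty\le10nJR$. This follows from a union bound.
\item In total, at most $10|Y|J(4R/\epsilon)^p$ entries have absolute value at least $\epsilon/4$. This follows from Markov's inequality, since $x_i^{(j)}$ is such an entry with probability at most $(4|x_i|/\epsilon)^p$.
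\end{enumerate}
Fix an outcome with all three properties, and round every entry toward zero to a multiple of $\epsilon/4$. The medians change by at most $\epsilon/2$, so they still give the truncated distances within $\epsilon$. Only $|Y|(\log n)^{O(p)}$ entries are nonzero. After renumbering the coordinates that are in use, we can record each of these entries with $O(\log n+p\log\log n)$ bits.
\end{proof}

\end{document}
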